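# Memory requirements of approximate quantum filters beyond non-demolition measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to approximate the filter of an $n$-level system observed through one homodyne channel of efficiency $\eta$, without a non-demolition assumption. We construct $d$ linear equations whose solution determines the conditional mean of the monitored observable with time-averaged mean-square error at most $3(\beta\ln n/(4\pi\eta d))^{2/3}$ on every horizon. Here $\beta=\|[H,L]\|$ when the coupling $L$ is Hermitian. For large $n$ and $\ln n\le d\le n^{1/8}$, this bound is optimal up to a universal constant, in the worst case over systems and horizons. The lower bound also holds for nonlinear filters that keep $d$ bits at prescribed sampling times. Other observables can be exponentially harder. For every $0<\eta<1$ and large $n$, we exhibit a system, a horizon and a conserved projector for which no such filter with $cn^2$ bits does appreciably better than a constant. All bounds concern memory rather than arithmetic cost.

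## I. Introduction

Measurement-based feedback relies on an estimate of the state that is updated while the record is acquired. For $m$ qubits, the quantum filter providing this estimate has $4^m-1$ components [2]. A basic question is how many variables must be kept when a small error is acceptable.

Ramadan, Amini and Mason [1] solved the filter equation exactly for imperfect quantum non-demolition (QND) measurements. Their solution is a fixed nonlinear function of parameters that obey linear equations driven by the record. They left the case $[H,L]\ne0$ open. Further exactly reducible models are given in [3], and minimal exact linear filters in [4]. Emerson [5] bounds the dimension of exact differentiable filters by the rank of a Hankel operator and uses its singular values as a local measure of approximate memory. Projection filters [1], [6], [7] apply to general Hamiltonians, but their accuracy is assessed through residuals or simulations. None of these works determines the accuracy attainable over long times with a given memory.

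We address this question for a single homodyne channel. The criterion is the time-averaged mean-square distance from the exact conditional expectation.

1. **Upper bound (Theorem III.2).** For all $H$, $L$, $\eta$ and initial states, $d$ linear equations suffice to track the monitored observable with error
$$3\Big(\frac{\beta\ln n}{4\pi\eta d}\Big)^{2/3},\qquad \beta=\big\|i[H,L]+\tfrac12[L^\dagger,L]L\big\|,$$
on every horizon. No mixing or locality is assumed, and feedback based on the sampled reduced state is allowed.

2. **Optimality (Theorem IV.3).** For large $n$ and $\ln n\le d\le n^{1/8}$, there are a system, a sampling period and a horizon for which only the constant can be improved. This holds for all filters that keep $d$ linear statistics, or $d$ arbitrary bits, at the sampling times.

3. **General observables (Theorem V.2).** For $0<\eta<1$ and large $n$, there is a system with $\|H\|,\|L\|\le1$ in which any appreciable accuracy on one conserved projector requires at least $cn^2$ bits, again for a suitable period and horizon.

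Thus, for $m$ qubits with $\|H\|,\|L\|\le1$, at fixed accuracy and fixed $\eta<1$, the monitored observable needs $O(m)$ equations or $O(m\log m)$ bits. Another observable may need $c\,4^m$ bits, which is the order of the number of equations in the full filter. The lower bounds allow unlimited computation. The upper bound makes no claim that its readout is cheap to evaluate.

Several ideas come from earlier work. The conditional state given a binned record was computed by Guilmin, Rouchon and Tilloy [8]. Sharan, Kakade, Liang and Valiant [9] showed that forgetting the past of an $n$-state hidden Markov model costs at most $\ln n$ in relative entropy. Their information-theoretic lower bound concerns predictors that use only a recent window. Logarithmic Sobolev inequalities certify dimension reduction for inverse problems in [10]. Our lower bounds are in the spirit of those for memory-limited learning [11], [12].

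Section II fixes the model and the class of filters. Sections III, IV and V prove the three results in order. Section VI lists open questions, and the Appendix states the standard tools.

**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Relative entropy is $\mathrm{KL}$, and $\mathrm{Ent}(f)=\mathbb E f\ln f-\mathbb Ef\ln\mathbb Ef$. The identity matrix is $\mathbb I$.

## II. System description

Let $n\ge2$ and $0<\eta\le1$. The filter and the record satisfy
$$d\rho_t=\mathcal L_t(\rho_t)\,dt+\sqrt\eta\,(L\rho_t+\rho_tL^\dagger-2\ell_t\rho_t)\,dW_t,\qquad dY_t=2\sqrt\eta\,\ell_t\,dt+dW_t, \tag{1}$$
where $\rho_0$ is a given density matrix on $\mathbb C^n$ and
$$\mathcal L_t(\rho)=-i[H_t,\rho]+L\rho L^\dagger-\tfrac12(L^\dagger L\rho+\rho L^\dagger L).$$
The *monitored observable* is $L_R=(L+L^\dagger)/2$, and $\ell_t=\mathrm{Tr}(L_R\rho_t)$. We denote by $\beta$ any constant such that
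$$\big\|i[H_t,L]+\tfrac12[L^\dagger,L]L\big\|\le\beta\quad\text{for all }t.$$
The QND setting of [1] has $\beta=0$.

Let $\Lambda_{t,s}$ be the propagator of the Zakai equation
$$d\tilde\rho_t=\mathcal L_t(\tilde\rho_t)\,dt+\sqrt\eta\,(L\tilde\rho_t+\tilde\rho_tL^\dagger)\,dY_t,\qquad \tilde\rho_0=\rho_0. \tag{2}$$
Then $\rho_t=\tilde\rho_t/\mathrm{Tr}\,\tilde\rho_t$. On $[0,t]$, the law $\mathbb P$ of the record has density $\mathrm{Tr}\,\tilde\rho_t>0$ with respect to the Wiener measure $\mathbb Q$ [2].

**Definition II.1.** Fix $\Delta>0$, and let $Y^{(j)}$ be the path of increments of $Y$ on the $j$-th *block* $[(j-1)\Delta,j\Delta]$. A *filter with period $\Delta$* consists of states $S_j=F_j(S_{j-1},Y^{(j)})$, with $S_0$ deterministic, and of a real output $g_t$. For $j\Delta\le t<(j+1)\Delta$, the output is a function of $t$, $S_j$ and the increments of $Y$ on $[j\Delta,t]$. All these maps are measurable and may depend on the model.

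- The filter *has $b$ bits* if each $S_j$ takes at most $2^b$ values.
- It is *linear of dimension $d$* if each $S_j$ is a vector of $d$ integrals $\int_0^{j\Delta}f\,dY$ with deterministic $f\in L^2$. The output may still be nonlinear.

Its error for an observable $O$ is
$$R_T(O)=\frac1T\int_0^T\mathbb E\,|\mathrm{Tr}(O\rho_t)-g_t|^2\,dt .$$

Memory is restricted only at the times $j\Delta$. The class therefore contains every deterministic digital implementation of a projection filter whose time step divides $\Delta$.

## III. Reduced filter and error analysis

### A. The reduced filter

Fix $d\ge1$ and $\delta>0$, and put $\tau=d\delta$. Divide time into *windows* of length $\tau$, and each window into $d$ *bins* of length $\delta$. Define
$$d\theta_k(t)=\mathbf 1\{t\text{ is in the $k$-th bin of its window}\}\,dY_t,\qquad k=1,\dots,d, \tag{3}$$
with $\theta$ reset to zero at the start of each window. The estimate is $\hat\rho_t=\mathbb E[\rho_t\mid\theta(t)]$. With output $\mathrm{Tr}(L_R\hat\rho_t)$, this is a linear filter of dimension $d$ for every period.

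In this section $H_t$ may be any bounded measurable function of $t$ and of the components of $\theta(t)$ that belong to completed bins. This covers open-loop control and sampled feedback based on (3).

The estimate has a closed form. Set $\mathcal K_{b,a}(x)=\mathbb E_{\mathbb Q}[\Lambda_{b,a}\mid Y_b-Y_a=x]$, with the earlier components of $\theta$ held fixed. These maps are computed in [8] for constant $H$. If $t$ lies in the $k$-th bin of the window starting at $s$, independence of increments under $\mathbb Q$ gives
$$\hat\rho_t\ \propto\ \mathcal K_{t,\,s+(k-1)\delta}(\theta_k)\cdots\mathcal K_{s+\delta,\,s}(\theta_1)\,(\mathbb E\rho_s).$$

### B. Error analysis

Consider an initial segment of a window, shifted to $[0,r]$ with $r\le\tau$, and an initial state $\sigma$. Cut the last bin at $r$. Under $\mathbb Q$, the record splits into the vector $X$ of its increments over the bins and an independent family $Z$ of Brownian bridges.

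Adjoin an independent Wiener process $Y'$ and put $\xi=\sqrt\eta\,Y+\sqrt{1-\eta}\,Y'$. Let
$$dV_t=K_tV_t\,dt+LV_t\,d\xi_t,\qquad V_0=\mathbb I,\qquad K_t=-iH_t-\tfrac12L^\dagger L,$$
and set $V_{t,s}=V_tV_s^{-1}$ and $\psi=V_r\sigma^{1/2}$. By Itô's formula, $\mathbb E_{\mathbb Q}[\psi\psi^\dagger\mid Y]=\Lambda_{r,0}(\sigma)$, and $t\mapsto V_{t,s}^\dagger V_{t,s}$ is a martingale. The next lemma shows that $\psi$ depends only weakly on the bridges.

**Lemma III.1.** *The Cameron–Martin gradient of $\psi$ with respect to $Z$ satisfies*
$$\mathbb E_{\mathbb Q}\|\nabla_Z\psi\|^2\le\nu:=\eta\beta^2\delta^2r/\pi^2 .$$

*Proof.* Fix $X$ and $Y'$, which also fixes the Hamiltonian. Following [13], write $V_t=e^{\xi_tL}U_t$. Then
$$\dot U_t=e^{-\xi_tL}\big(K_t-\tfrac12L^2\big)e^{\xi_tL}U_t,$$
so $\psi$ is a continuously differentiable function of the path. By variation of constants, its derivative when $Y$ moves in a direction $f$ with $f(0)=0$ is
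$$\partial_f\psi=\sqrt\eta\Big(f(r)L\psi+\int_0^rf(s)\chi_s\,ds\Big),\qquad \chi_s=V_{r,s}[K_s,L]V_s\sigma^{1/2}. \tag{4}$$

On a bin $[a,a+\delta']$, an orthonormal Cameron–Martin basis for the bridge is
$$f_j(s)=\frac{\sqrt{2\delta'}}{\pi j}\sin\frac{\pi j(s-a)}{\delta'},\qquad j\ge1,$$
extended by zero. Taken over all bins, these functions vanish at $r$, are orthogonal in $L^2$, and have $L^2$ norm at most $\delta/\pi$. Bessel's inequality gives
$$\|\nabla_Z\psi\|^2\le\frac{\eta\delta^2}{\pi^2}\int_0^r\|\chi_s\|_F^2\,ds .$$
Finally $\|[K_s,L]\|\le\beta$, so the martingale property yields $\mathbb E_{\mathbb Q}\|\chi_s\|_F^2\le\beta^2$. ∎

**Theorem III.2.** *Consider the filter (3).*

*(i) For $t<\tau$, we have $\mathbb E\|\rho_t-\hat\rho_t\|_1^2\le16\eta\beta^2\delta^2t/\pi^2$.*

*(ii) For every $T>0$,*
$$R_T(L_R)\le\varepsilon_{d,\delta}:=\frac{\ln n}{2\eta d\delta}+\frac{\beta^2\delta^2}{\pi^2}.$$
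*In particular, if $\beta>0$ and $\delta^3=\pi^2\ln n/(4\eta d\beta^2)$, then*
$$\sup_{T>0}R_T(L_R)\le3\Big(\frac{\beta\ln n}{4\pi\eta d}\Big)^{2/3}. \tag{5}$$

*Proof.* (i) Take $r=t$ and $\sigma=\rho_0$, and put $\bar\psi=\mathbb E_{\mathbb Q}[\psi\mid X,Y']$. Lemmas III.1 and A.1(a) give $\mathbb E_{\mathbb Q}\|\psi-\bar\psi\|_F^2\le\nu$. Let $\omega(X)$ be the normalization of $\mathbb E_{\mathbb Q}[\bar\psi\bar\psi^\dagger\mid X]$, or any state if this matrix vanishes.

For fixed $Y$, regard $\psi$ and $\bar\psi$ as square-integrable functions of $Y'$, with norm $|\cdot|$. They are unnormalized purifications of $\rho_t$ and $\omega(X)$. The trace norm of the difference of two pure states is twice the sine of their angle, and partial traces contract it. Hence
$$\|\rho_t-\omega(X)\|_1\le2|\psi-\bar\psi|/|\psi|.$$
Since $d\mathbb P/d\mathbb Q=|\psi|^2$, we get $\mathbb E\|\rho_t-\omega(X)\|_1^2\le4\nu$. Jensen's inequality gives the same bound for $\hat\rho_t-\omega(X)$, and (i) follows from the triangle inequality.

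(ii) Let $[s,s+r]$ be the part of one window contained in $[0,T]$. Write $\mathbb P^\rho$ for the law of the increments on this interval when the state at time $s$ is $\rho$. The map $\rho\mapsto\mathbb P^\rho$ is linear and positive. Put
$$\sigma=\mathbb E\rho_s,\qquad p=\frac{d\mathbb P^\sigma}{d\mathbb Q}=\mathbb E_{\mathbb Q}[\|\psi\|_F^2\mid Y],\qquad \bar p=\mathbb E_{\mathbb Q}[p\mid X],\qquad \bar{\mathbb P}=\bar p\,\mathbb Q .$$
Let $\mathrm{Ent}_Z$ denote entropy with only $Z$ integrated. Its convexity and Lemmas III.1 and A.1(a) give
$$\mathrm{KL}(\mathbb P^\sigma\|\bar{\mathbb P})=\mathbb E_{\mathbb Q}\mathrm{Ent}_Z(p)\le\mathbb E_{\mathbb Q}\mathrm{Ent}_Z(\|\psi\|_F^2)\le2\nu. \tag{6}$$

Since $\mathbb P^\sigma$ is the mean of $\mathbb P^{\rho_s}$, every probability measure $\mathbb M$ satisfies
$$\mathbb E\,\mathrm{KL}(\mathbb P^{\rho_s}\|\mathbb M)=I_s+\mathrm{KL}(\mathbb P^\sigma\|\mathbb M),\qquad I_s:=\mathbb E\,\mathrm{KL}(\mathbb P^{\rho_s}\|\mathbb P^\sigma). \tag{7}$$
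Choose $\mathbb M=\mathbb P^{\mathbb I/n}$. From $\rho_s\le\mathbb I$ we get $\mathbb P^{\rho_s}\le n\mathbb M$, and hence $I_s\le\ln n$. Also $I_0=0$.

The density process of $\bar{\mathbb P}$ is obtained by integrating $\bar p(X)$ over the future Gaussian increments. It is therefore a positive function of $(t,\theta(t))$, smooth in the current component inside each bin. By Itô's formula, the drift of $Y$ under $\bar{\mathbb P}$ has the form $2\sqrt\eta\,g(t,\theta(t))$. Lemma A.1(b), together with (6) and (7) for $\mathbb M=\bar{\mathbb P}$, gives
$$2\eta\int_s^{s+r}\mathbb E|\ell_t-g(t,\theta(t))|^2dt\le I_s+2\nu .$$
The conditional expectation $\mathrm{Tr}(L_R\hat\rho_t)=\mathbb E[\ell_t\mid\theta(t)]$ has no larger error than $g$. Summing over the windows proves (ii), because at most $T/\tau$ of them start in $(0,T)$. ∎

When $\beta=0$, part (i) with $d=1$ and arbitrary $\delta$ shows that $\rho_t$ is a function of $(t,Y_t)$, as in the exact solution of [1].

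As an example, take $m$ qubits and $L=\frac{\sqrt M}2\sigma_z^{(1)}$. Suppose that $H$ is the sum of a term commuting with $L$ and a term of norm at most $J$. We may take $\beta=J\sqrt M$, and (5) becomes
$$\sup_TR_T(\sigma_z^{(1)})\le1.74\,\Big(\frac{Jm}{\eta Md}\Big)^{2/3},$$
whatever the interactions among the other qubits.

### C. Finite precision

**Corollary III.3.** *Let $H_t$ be deterministic and put $\kappa=2+d+\|L\|^2\tau$. For each $T$ there is a filter with period $\delta$ and at most $Cd\ln\kappa$ bits such that $R_T(L_R)\le4\varepsilon_{d,\delta}$. The constant $C$ is universal.*

*Proof.* Since $\varepsilon_{d,\delta}\ge1/(3\tau)$, we have $\|L\|^2\le3\kappa\varepsilon_{d,\delta}$. Fix $t$, and let $\varrho(x)$ be $\hat\rho_t(x)$ times the Lebesgue density of $X$ under $\mathbb P$. Equivalently, $\varrho(x)$ is $\mathbb E_{\mathbb Q}[\psi\psi^\dagger\mid X=x]$ times a Gaussian density.

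For a completed bin $B_k$, integration by parts in (4) gives
$$\partial_{x_k}\psi=\frac{\sqrt\eta}\delta\int_{B_k}V_{r,s}LV_s\sigma^{1/2}ds,$$
whose mean square is at most $\|L\|^2$. Differentiating the Gaussian factor contributes $\mathbb E|X_k|/\delta\le\delta^{-1/2}+2\|L\|$. Thus
$$\int\|\partial_{x_k}\varrho\|_1\,dx\le\delta^{-1/2}+4\|L\|\le5\sqrt{\kappa/\delta}.$$
For any shift $u$ of the completed components, it follows that
$$\mathbb E\|\hat\rho_t(X+u)-\hat\rho_t(X)\|_1\le2\int\|\varrho(x+u)-\varrho(x)\|_1dx\le10\sqrt{\kappa/\delta}\sum_k|u_k| .$$

Round each completed component to a grid of mesh $w\sqrt\delta$, where $w=\kappa^{-5/2}/60$, using independent uniform offsets. The rounding errors are independent of $X$. The mean-square change of the output is therefore at most $10\kappa^{3/2}w\|L\|^2\le\varepsilon_{d,\delta}/2$.

Saturate the stored value when $|X_k|>7\kappa\sqrt\delta$. The drift contributes at most $2\sqrt{\kappa\delta}$ to $|X_k|$, so by Chebyshev's inequality saturation occurs in a window with probability at most $d/(25\kappa^2)$. This adds at most $4\|L\|^2/(25\kappa)\le\varepsilon_{d,\delta}/2$.

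Each stored component takes $O(\kappa^{7/2})$ values, and $R_T(L_R)\le4\varepsilon_{d,\delta}$ on average over the offsets. Some fixed choice of offsets achieves this bound. ∎

## IV. Optimality of the error bound

### A. A classical tracking problem

Throughout this section $n$ is large and $\ln n\le d\le n^{1/8}$. Set
$$N=\lfloor\sqrt n\rfloor,\quad \mathcal E=\tfrac18\ln N,\quad \gamma=\tfrac1{128},\quad k=\Big\lceil\frac{d+2\mathcal E}{\gamma\mathcal E}\Big\rceil,\quad D=C_1d,$$
where $C_1$ is a large universal integer. Since $d\ge16\mathcal E$, we have $k\mathcal E\le145d$ and $2\le k\le N^{1/4}$.

Given $\delta>0$, put $\Delta=D\delta$ and $T=64\Delta$. For $x\in\{1,\dots,N\}$ and signs $c_{x,i}$ with $0\le i<64D$, define
$$v_x(t)=\sqrt{\frac{2\mathcal E}{D\delta}}\;c_{x,i}\sin\big(\pi(t/\delta-i)\big),\qquad i\delta\le t\le(i+1)\delta .$$
On each of the 64 blocks, $\int v_x^2\,dt=\mathcal E$.

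**Lemma IV.1.** *The signs can be chosen so that the following hold.*

*(a) On each block, $\sum_{x<y\in F}\int v_xv_y\,dt\le\gamma|F|\mathcal E/2$ for every set $F$ with $|F|\le k$.*

*(b) $N^{-1}\sum_x\|\Pi v_x\|^2\le2\mathcal E/C_1$ for every orthogonal projector $\Pi$ of rank at most $d$ in $L^2[0,T]$.*

*Proof.* Choose independent uniform signs, as for restricted isometries [14]. The variables $z_i=|F|^{-1/2}\sum_{x\in F}c_{x,i}$ are independent and 1-subgaussian, so $\mathbb Ee^{\lambda z_i^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. Property (a) fails for a given set and block exactly when $\sum z_i^2>(1+\gamma)D$ over that block. By the Chernoff bound, this has probability at most $e^{-\gamma^2D/8}$. There are at most $64(N+1)^k\le64e^{1305d}$ cases, so (a) holds with probability tending to one when $C_1$ is large.

By Hoeffding's inequality, all off-diagonal entries of the matrix $(N^{-1}\sum_xc_{x,i}c_{x,i'})_{i,i'}$ have modulus at most $1/(64D)$ with probability tending to one. Here we use that $N/D^2$ is at least a constant times $n^{1/4}$. That matrix then has norm at most 2, so the average in (b) is at most $2d\mathcal E/D$. ∎

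Under a measure $\mathbb P^0$, let $x$ be uniform and let $dY_t=v_x(t)\,dt+dB_t$, with $B$ an independent Wiener process. Put $h^0_t=\mathbb E^0[v_x(t)\mid Y_s,\ s\le t]$.

**Proposition IV.2.** *For $n$ larger than a universal constant, every filter with period $\Delta$ that is linear of dimension $d$, or has $d$ bits, satisfies*
$$\int_0^T\mathbb E^0|h_t^0-g_t|^2dt\ge32\,\mathcal E .$$

*Proof.* We first show that for each $0\le j<64$ there is an event $G$, determined by $x$ and the first $j$ blocks, such that
$$\mathbb P^0(G^c)\le\tfrac18,\qquad \mathbb P^0(x=y,\ S_j\in\cdot\,,\ G)\le\frac{e^{\mathcal E}}N\,\mathbb Q(S_j\in\cdot)\quad\text{for all }y. \tag{8}$$

*Step 1: linear filters.* Let $\Pi$ project onto the span of the functions defining $S_j$. Given $x$, the law of $S_j$ has density
$$q_x=\exp\Big(\int\Pi v_x\,dY-\tfrac12\|\Pi v_x\|^2\Big)$$
with respect to its law under $\mathbb Q$. Take $G=\{q_x\le e^{\mathcal E}\}$, which gives the second part of (8). Lemma IV.1(b), Markov's inequality and the Gaussian tail bound give $\mathbb P^0(G^c)\le2/C_1+e^{-\mathcal E/8}\le1/8$.

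*Step 2: filters with $d$ bits.* On a fixed block put $p_y=\exp(\int v_y\,dY-\mathcal E/2)$ and $p_y'=p_y\mathbf 1\{p_y\le e^{\mathcal E}\}$. Call $y$ *heavy* for an event $A$ of this block if
$$\mathbb E_{\mathbb Q}[p'_y\mathbf 1_A]>e^{2\gamma\mathcal E}\,\mathbb Q(A).$$
We claim that if $\mathbb Q(A)\ge e^{-\gamma k\mathcal E}$, then fewer than $ke^{\mathcal E}$ indices are heavy.

Suppose not, and let $\bar p$ be the average of $p_y'$ over the heavy indices. Jensen's inequality on $A$ gives $\mathbb E_{\mathbb Q}\bar p^{\,k}\ge e^{\gamma k\mathcal E}$. On the other hand, expand $\bar p^{\,k}$ as an average over $k$ independent heavy indices, and bound each repeated factor by $e^{\mathcal E}$. By Lemma IV.1(a), the set $F$ of distinct indices contributes at most
$$\mathbb E_{\mathbb Q}\prod_{y\in F}p_y=\exp\Big(\sum_{y<y'\in F}\int v_yv_{y'}\,dt\Big)\le e^{\gamma k\mathcal E/2}.$$
Each draw is a repetition with conditional probability at most $e^{-\mathcal E}$, so the repetitions contribute at most $2^k$ on average. Hence $\mathbb E_{\mathbb Q}\bar p^{\,k}\le2^ke^{\gamma k\mathcal E/2}$. This is a contradiction for large $n$, and the claim follows.

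For a sequence of states $s=(s_1,\dots,s_j)$, set $A_i=\{F_i(s_{i-1},\cdot)=s_i\}$. The $\mathbb Q$-probability of this sequence is $\prod_i\mathbb Q(A_i)$. For the realized sequence, say that block $i$ *fails* if at least one of the following occurs:

1. $p_x>e^{\mathcal E}$ on this block;
2. $\mathbb Q(A_i)<e^{-\gamma k\mathcal E}$;
3. $x$ is heavy for $A_i$.

Let $G$ be the event that none of the first $j$ blocks fails. The blocks are independent given $x$, and $2\gamma j\le1$. Therefore
$$\mathbb P^0\big(x=y,\ (S_1,\dots,S_j)=s,\ G\big)\le\frac{e^{\mathcal E}}N\prod_{i\le j}\mathbb Q(A_i). \tag{9}$$
This gives the second part of (8).

In each block, case 1 has probability at most $e^{-\mathcal E/8}$. Case 2 without case 1 has probability at most $e^{\mathcal E}2^de^{-\gamma k\mathcal E}\le e^{-\mathcal E}$. By the claim and by (9) for the preceding blocks, a first failure due only to case 3 has probability at most $ke^{3\mathcal E}/N\le N^{-3/8}$. All three bounds tend to zero, which proves (8).

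*Step 3: prediction error.* Let $\mathcal D_j$ be the mean relative entropy, with respect to $\mathbb Q$, of the law of $Y^{(j+1)}$ given $S_j$. By convexity, conditioning also on $\mathbf 1_G$ can only increase it. The conditional law then has density $\sum_y\pi_yp_y$, where $\pi$ is the conditional law of $x$.

On $G^c$ its relative entropy is at most $\mathcal E/2$, again by convexity. On $G$ it is at most
$$\ln\mathbb E_{\mathbb Q}\Big(\sum_y\pi_yp_y\Big)^2\le\ln\big(e^{\gamma\mathcal E}+e^{\mathcal E}\max_y\pi_y\big)\le\gamma\mathcal E+e^{\mathcal E}\max_y\pi_y,$$
by Lemma IV.1(a) for pairs. From (8), $\mathbb E^0[\mathbf 1_G\max_y\pi_y]\le e^{\mathcal E}/N$. Thus
$$\mathcal D_j\le\mathcal E/16+\gamma\mathcal E+N^{-3/4}\le\mathcal E/8 .$$

Let $\hat h_t$ be the conditional expectation of $v_x(t)$ given the data available to $g_t$. Lemma A.1(b) gives $\int_0^T\mathbb E^0\hat h_t^2\,dt=2\sum_j\mathcal D_j\le16\mathcal E$. The law of the whole record has relative entropy $32\mathcal E-I(x;Y)$ with respect to $\mathbb Q$, and the mutual information $I(x;Y)$ is at most $\ln N=8\mathcal E$. The same lemma then gives $\int_0^T\mathbb E^0(h_t^0)^2dt\ge48\mathcal E$. By orthogonal projection,
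$$\mathbb E^0|h_t^0-g_t|^2\ge\mathbb E^0(h^0_t)^2-\mathbb E^0\hat h_t^2,$$
and integration completes the proof. ∎

### B. Realization by a quantum system

**Theorem IV.3.** *There is a universal $c>0$ with the following property. Let $0<\eta\le1$, $\beta>0$, $n\ge n_0(\eta)$ and $\ln n\le d\le n^{1/8}$. Then there are constant Hermitian $H,L$ on $\mathbb C^n$ with $\|[H,L]\|\le\beta$, a state $\rho_0$, and $\Delta,T>0$ such that*
$$R_T(L)\ge c\Big(\frac{\beta\ln n}{\eta d}\Big)^{2/3}$$
*for every filter with period $\Delta$ that is linear of dimension $d$ or has $d$ bits.*

*Proof.* Put $\lambda_x=v_x/(2\sqrt\eta)$. As a function on the circle $\mathbb R/T\mathbb Z$, it has maximum modulus $a=\sqrt{\mathcal E/(2\eta D\delta)}$ and Lipschitz constant $\pi a/\delta$. Choose $\delta$ so that $\pi a/\delta=\beta$. Then
$$a^3=\frac{\mathcal E\beta}{2\pi\eta D},\qquad a^2T=\frac{32\mathcal E}\eta .$$
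It therefore suffices to prove $R_T(L)\ge a^2/8$.

Let $\mathcal C$ be the span of the functions $e^{2\pi ijq/T}$, $0\le j<N$, in $L^2(\mathbb R/T\mathbb Z,\,dq/T)$. Let $H_c=-i\,d/dq$ on $\mathcal C$, and let $L_x$ be the compression to $\mathcal C$ of multiplication by $\lambda_x$. The commutator $[H_c,L_x]$ is the compression of $-i\lambda_x'$. Hence $\|L_x\|\le a$ and $\|[H_c,L_x]\|\le\beta$. With $\varphi_0=N^{-1/2}\sum_je^{2\pi ijq/T}$, define
$$H=\bigoplus_xH_c,\qquad L=\bigoplus_xL_x,\qquad \rho_0=\frac1N\bigoplus_x\varphi_0\varphi_0^\dagger,$$
and extend these matrices by zero from dimension $N^2$ to $n$.

The vector $\varphi_t=e^{-iH_ct}\varphi_0$ is the translate of $\varphi_0$ by $t$, and $|\varphi_0(q)|^2\le T^2/(4Nq^2)$ for $|q|\le T/2$. Consequently
$$\|(L_x-\lambda_x(t))\varphi_t\|\le\frac{\beta T}{2\sqrt N}=a\zeta,\qquad \zeta:=\frac{32\pi D}{\sqrt N}. \tag{10}$$

With $\xi$ as in Section III, let $\psi_x$ solve
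$$d\psi_x=(-iH_c-\tfrac12L_x^2)\psi_x\,dt+L_x\psi_x\,d\xi,\qquad \psi_x(0)=\varphi_0 .$$
Let $\psi_x^0$ solve the same equation with $L_x$ replaced by the scalar $\lambda_x(t)$. Both vectors have unit mean-square norm under $\mathbb Q$, and $\psi_x^0(t)$ is a multiple of $\varphi_t$. Itô's formula gives
$$\frac d{dt}\mathbb E_{\mathbb Q}\langle\psi_x^0,\psi_x\rangle=-\frac12\,\mathbb E_{\mathbb Q}\big\langle(L_x-\lambda_x(t))^2\psi_x^0,\psi_x\big\rangle .$$
By (10), the right-hand side has modulus at most $a^2\zeta$. Thus, for $t\le T$,
$$\mathbb E_{\mathbb Q}\|\psi_x-\psi_x^0\|^2\le\epsilon^2:=64\mathcal E\zeta/\eta .$$
Both $\zeta$ and $\epsilon$ tend to zero as $n\to\infty$, uniformly in $d\le n^{1/8}$ and in $\beta$.

At time $t$, the density $p$ of $\mathbb P$ and the product $p\ell_t$ are the averages over $x$ and $Y'$ of $\|\psi_x\|^2$ and $\langle\psi_x,L_x\psi_x\rangle$. Put $\ell^0_t=h_t^0/(2\sqrt\eta)$. In the same way, the density $p^0$ of $\mathbb P^0$ and $p^0\ell_t^0$ are the averages of $\|\psi_x^0\|^2$ and $\lambda_x(t)\|\psi^0_x\|^2$. The Cauchy–Schwarz inequality and (10) yield
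$$\mathbb E_{\mathbb Q}|p-p^0|\le2\epsilon,\qquad \mathbb E_{\mathbb Q}|p\ell_t-p^0\ell_t^0|\le a(2\epsilon+\zeta),$$
and hence $\mathbb E^0|\ell_t-\ell_t^0|\le a(4\epsilon+\zeta)$.

Clipping the output to $[-a,a]$ does not increase its error. For a clipped output,
$$\mathbb E|\ell_t-g_t|^2\ge\mathbb E^0|\ell_t^0-g_t|^2-a^2(24\epsilon+4\zeta).$$
By Proposition IV.2, the time average of the first term on the right is at least $32\mathcal E/(4\eta T)=a^2/4$. This gives $R_T(L)\ge a^2/8$ for large $n$. ∎

## V. General observables

We now show that the logarithmic dependence on $n$ in Theorem III.2(ii) and Corollary III.3 is special to the monitored observable. In this section $0<\eta<1$, and $C$ denotes constants depending only on $\eta$.

### A. A system with many resolved transitions

Let $k=\lfloor(n-1)/2\rfloor$. On a *bright* subspace $\mathbb C^k\oplus\mathbb C^k$, with bases $(e_i)$ and $(f_j)$ indexed by $1,\dots,k$, set
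$$He_i=\Omega\,k\,i\;e_i,\qquad Hf_j=-\Omega\,j\,f_j,\qquad L=\frac1{\sqrt k}\sum_{i,j}(e_if_j^\dagger+f_je_i^\dagger). \tag{11}$$
On the orthogonal complement set $H=L=0$. Let $\Pi$ project onto the bright subspace. We first study the filter restricted to this subspace.

In the interaction picture, the $k^2$ terms $e_if_j^\dagger$ rotate at the distinct positive frequencies $\Omega(ki+j)$. Time averages of expressions quadratic in the rotated coupling $L(t)$ therefore equal the corresponding expectations for the random matrix
$$G=\begin{pmatrix}0&\Gamma\\ \Gamma^\dagger&0\end{pmatrix},$$
where $\Gamma$ has independent circular complex Gaussian entries of variance $1/k$. By Lemma A.1(d), the filter in this picture converges in law, as $\Omega\to\infty$, to the diffusion with generator
$$\mathcal Af(\rho)=\mathbb E_G\Big[f'(\rho)\big(G\rho G-\tfrac12(G^2\rho+\rho G^2)\big)+\frac\eta2f''(\rho)(\mathcal H,\mathcal H)\Big].$$
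Here $\mathcal H=G\rho+\rho G-2\mu\rho$ and $\mu=\mathrm{Tr}(G\rho)$. This is a quantum filter with $2k^2$ channels, so it is well posed. Its generator is invariant under conjugation by $U\oplus\mathbb I$ for every unitary $U$.

Write $m_p=\mathrm{Tr}\,\rho^p$ and $u=\|\rho_{12}\|_F^2$, where $\rho_{12}$ is the upper off-diagonal block.

**Lemma V.1.** *If $k\ge18/(1-\eta)$, then*
$$\mathcal Am_2\le-2(1-\eta)m_2+\frac{16}k,\qquad \mathcal Am_3\le-(1-\eta)m_3+\frac{12m_2}k,$$
$$\frac\eta{2k}-6u\le\mathcal Au\le m_2+\frac7k .$$
*The martingale part of $u$ has quadratic variation at most $16t/k$. Starting from $\mathbb I/(2k)$, we have $\mathbb Em_2\le C/k$ and $\mathbb Em_3\le C/k^2$ at all times.*

*Proof.* For Hermitian $Z$, direct computation gives $\mathbb E_GG^2=\mathbb I$ and
$$\mathbb E_G\,GZG=\frac{(\mathrm{Tr}Z_{22})\mathbb I\oplus(\mathrm{Tr}Z_{11})\mathbb I}k,\qquad \mathbb E_G(\mathrm{Tr}\,GZ)^2=\frac{2\|Z_{12}\|_F^2}k\le\frac{\|Z\|_F^2}k. \tag{12}$$
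In particular $0\le\mathbb E_G\,G\rho G\le\mathbb I/k$. Expanding $\mathcal H$, we find
$$\mathrm{Tr}\,\mathcal H^2=2\mathrm{Tr}(G^2\rho^2)+2\mathrm{Tr}(\rho G\rho G)-8\mu\mathrm{Tr}(G\rho^2)+4\mu^2m_2,$$
$$\mathrm{Tr}(\rho\mathcal H^2)=\mathrm{Tr}(G^2\rho^3)+3\mathrm{Tr}(\rho^2G\rho G)-8\mu\mathrm{Tr}(G\rho^3)+4\mu^2m_3 .$$
By (12), the Cauchy–Schwarz inequality and $\|\rho^p\|_F\le m_p\le1$, their means are at most $2m_2+14/k$ and $m_3+(3m_2+12m_3)/k$. The first two bounds now follow from
$$\mathcal Am_2\le\frac2k-2m_2+\eta\,\mathbb E_G\mathrm{Tr}\,\mathcal H^2,\qquad \mathcal Am_3\le\frac{3m_2}k-3m_3+3\eta\,\mathbb E_G\mathrm{Tr}(\rho\mathcal H^2).$$
Gronwall's inequality gives the estimates on $\mathbb Em_2$ and $\mathbb Em_3$.

Next, $\mathcal Au=-2u+\eta\,\mathbb E_G\|\mathcal H_{12}\|_F^2$. The upper bound follows from $\|\mathcal H_{12}\|_F^2\le\frac12\mathrm{Tr}\,\mathcal H^2$. For the lower bound, write $\mathcal H_{12}=\rho_{11}\Gamma+\Gamma\rho_{22}-2\mu\rho_{12}$. If $a_i$ and $b_j$ are the eigenvalues of $\rho_{11}$ and $\rho_{22}$, then
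$$\mathbb E_G\|\rho_{11}\Gamma+\Gamma\rho_{22}\|_F^2=\frac1k\sum_{i,j}(a_i+b_j)^2\ge\frac1k,$$
because the average of $a_i+b_j$ is $1/k$. Also $\mathbb E_G\|2\mu\rho_{12}\|_F^2=8u^2/k\le4u$. Hence $\mathbb E_G\|\mathcal H_{12}\|_F^2\ge1/(2k)-4u$.

Finally, let $\rho^\circ$ be the off-diagonal block part of $\rho$. Then $u'(\rho)(\mathcal H)=\mathrm{Tr}(GZ)$, where $Z=\rho\rho^\circ+\rho^\circ\rho-2\mathrm{Tr}(\rho^\circ\rho)\rho$ satisfies $\|Z\|_F\le4$. Equation (12) bounds the quadratic variation. ∎

### B. A quadratic lower bound

**Theorem V.2.** *Let $0<\eta<1$ and $0<\varepsilon<1/4$. There are $c>0$ and $n_0$, depending only on $\eta$ and $\varepsilon$, with the following property. For each $n\ge n_0$ there are constant Hermitian $H,L$ on $\mathbb C^n$ of norm at most one, a projector $\Pi$ commuting with both, a state $\rho_0$, and $\Delta,T>0$ such that every filter with period $\Delta$ and at most $cn^2$ bits satisfies*
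$$R_T(\Pi)\ge\tfrac14-\varepsilon .$$

For comparison, the constant output $1/2$ has error at most $1/4$.

*Proof.* Replacing $(H,L)$ by $(sH,\sqrt sL)$ only rescales time and the record, so the norm condition can be imposed at the end. Use the system (11), and let $\rho_0$ be the equal mixture of $\Pi/(2k)$ and a state supported on the kernel of $\Pi$.

Let $\mathbb P_1$ be the law of the record for the initial state $\Pi/(2k)$. Denote its density process by $p_t$, its drift by $h_t$ and its filter by $\rho^1_t$. By (2),
$$\mathbb P=\tfrac12(\mathbb P_1+\mathbb Q),\qquad \pi_t:=\mathrm{Tr}(\Pi\rho_t)=\frac{p_t}{1+p_t}.$$
The constants $\alpha$, $r$ and $\Delta\le1$ chosen below depend only on $\eta$ and $\varepsilon$. For each large $k$ we then take $\Omega$ to be a large multiple of $2\pi/\Delta$, so that the two pictures agree at the sampling times. The symbol $o(1)$ refers to $\Omega\to\infty$.

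*Step 1: the exact filter learns $\Pi$.* Put $t_0=\alpha k^2$. For the limiting diffusion, Lemma V.1 gives
$$6\int_0^{t_0}u\,dt\ge\frac{\eta\alpha k}2-1+M,\qquad \mathbb EM=0,\quad \mathbb EM^2\le16\alpha k .$$
Thus $\int_0^{t_0}u\,dt>\eta\alpha k/24$ with probability tending to one as $k\to\infty$. By (12) and Lemma A.1(d), $\int_0^{t_0}h_t^2\,dt$ converges in law to $(8\eta/k)\int_0^{t_0}u\,dt$. For large $k$ and $\Omega$, it therefore exceeds $J=\eta^2\alpha/3$ with $\mathbb P_1$-probability at least $1-\varepsilon/8$.

Under $\mathbb P_1$, the process $\exp(-\frac12\ln p_t+\frac18\int_0^th_s^2ds)$ is a martingale of mean one. Hence
$$\mathbb P_1\Big(\int_0^{t_0}h_t^2dt>J,\ \ \ln p_{t_0}\le J/8\Big)\le e^{-J/16}.$$
Choose $\alpha$ so that $e^{-J/8}+e^{-J/16}\le\varepsilon/8$. Then
$$\mathbb E\,\pi_{t_0}(1-\pi_{t_0})=\tfrac12\,\mathbb E_1(1+p_{t_0})^{-1}\le\varepsilon/4 .$$
This bound persists after $t_0$, because $\pi$ is a $\mathbb P$-martingale. Let $T$ be the smallest multiple of $\Delta$ with $T\ge t_0/\varepsilon$. We obtain
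$$\frac1T\int_0^T\mathbb E\,\pi_t(1-\pi_t)\,dt\le\frac\varepsilon2,\qquad \frac T{k^2}\le\frac\alpha\varepsilon+1. \tag{13}$$

*Step 2: a small memory retains little coherence.* Consider a filter with $b$ bits. For $j\Delta\le T$, put $\sigma_j=\mathbb E_1[\rho^1_{j\Delta}\mid S_j]$. We claim that, for every $r>0$ and uniformly over such filters,
$$\mathbb E_1u(\sigma_j)\le\frac Ck\Big(\frac{r^2b}{k^2}+\frac1r\Big)+o(1). \tag{14}$$

Write $X=(\rho^1_{j\Delta})_{12}$, $x_s=\mathbb E_1[X\mid S_j=s]$ and $\langle X,x\rangle=\mathrm{Re}\,\mathrm{Tr}(x^\dagger X)$. Then
$$\mathbb E_1u(\sigma_j)=\mathbb E_1\big[2\langle X,x_{S_j}\rangle-\|x_{S_j}\|_F^2\big]\le\mathbb E_1\max_s\big[2\langle X,x_s\rangle-\|x_s\|_F^2\big].$$
Since $\|x_s\|_F\le1$, the maximum is a bounded 2-Lipschitz function of $X$. Convergence in law is uniform over such functions. At the price of a uniform $o(1)$, we may therefore keep the $x_s$ fixed and take $X=\rho_{12}$, with $\rho$ distributed as the limiting diffusion at time $j\Delta$.

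Split $X=X'+X''$, where $X'$ is the off-diagonal block of the spectral truncation $\min(\rho,r/k)$. Then $\|X'\|\le r/k$, and Lemma V.1 gives
$$\mathbb E\|X''\|_F^2\le\mathbb E\,\mathrm{Tr}(\rho-r/k)_+^2\le\frac kr\,\mathbb Em_3\le\frac C{rk}.$$
By invariance, $X'$ has the same law as $UX'$ for an independent Haar unitary $U$. The map $U\mapsto\langle UX',x\rangle$ has mean zero and Lipschitz constant at most $r\|x\|_F/k$. With $\lambda=k^3/(8C_0r^2)$, Lemma A.1(c) gives
$$\mathbb E\exp\Big(\lambda\big[2\langle X',x\rangle-\tfrac12\|x\|_F^2\big]\Big)\le1 .$$
The expected maximum of the bracket over at most $2^b$ points $x$ is thus at most $b/\lambda$. Together with $2\langle X'',x\rangle\le2\|X''\|_F^2+\frac12\|x\|_F^2$, this proves (14).

*Step 3: accumulated information.* For a bright state $\sigma$, let $\mathcal I(\sigma)=\mathrm{KL}(\mathbb P^\sigma\|\mathbb Q)$ on $[0,\Delta]$. By Lemma A.1(b) and (d),
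$$\mathcal I(\sigma)=\frac{4\eta}k\int_0^\Delta\mathbb E^\sigma u\,dt+o(1),$$
where the expectation refers to the limiting diffusion started at $\sigma$. The error is uniform in $\sigma$ by compactness. Lemma V.1 then gives
$$\mathcal I(\sigma)\le\frac{4\Delta}k\Big(u(\sigma)+\Delta\,m_2(\sigma)+\frac{23\Delta}k\Big)+o(1). \tag{15}$$
By convexity and Lemma V.1, we also have $\mathbb E_1m_2(\sigma_j)\le C/k+o(1)$.

Given $S_j$, the next block has law $\mathbb P^{\sigma_j}$ under $\mathbb P_1$, and it is Wiener under $\mathbb Q$. By the chain rule, the relative entropy between the two laws of $(S_j,Y^{(j+1)})$ exceeds that between the two laws of $S_j$ by $\mathbb E_1\mathcal I(\sigma_j)$. Passing to $S_{j+1}$ cannot increase it. Sum (15) over at most $T/\Delta$ blocks and use (14). All these relative entropies are then bounded by
$$C\,\frac T{k^2}\Big(\frac{r^2b}{k^2}+\frac1r+\Delta\Big)+o(1).$$
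In view of (13), we can choose $r$ large, then $\Delta$ and $c$ small, and finally $\Omega$ large, so that this is at most $8\varepsilon^2$ whenever $b\le cn^2$.

By Pinsker's inequality, the laws of $g_t$ under $\mathbb P_1$ and $\mathbb Q$ are then within $2\varepsilon$ in total variation, for every $t<T$. Since $(1-g)^2+g^2\ge1/2$,
$$\mathbb E|\pi_t-g_t|^2+\mathbb E\,\pi_t(1-\pi_t)=\tfrac12\mathbb E_1(1-g_t)^2+\tfrac12\mathbb E_{\mathbb Q}\,g_t^2\ge\frac{1-2\varepsilon}4 .$$
Averaging in time and using (13) completes the proof. ∎

## VI. Conclusions and Future works

The structure of the QND solution, linear equations followed by a nonlinear readout, extends in approximate form to every Hamiltonian. For the monitored observable, the worst-case time-averaged error with $d$ linear equations has order $(\beta\ln n/(\eta d))^{2/3}$ in the range of Theorem IV.3. For general observables and imperfect detection, even constant accuracy can require a number of bits proportional to the dimension of the full filter.

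Three questions remain open here. The first is to find systems for which the readout of (3) can be evaluated efficiently. The second is to determine the optimal rate when additional unmonitored channels are present. The third is the memory needed for general observables at $\eta=1$, where the moment bounds of Lemma V.1 are unavailable.

## Appendix

We use the following known results.

**Lemma A.1.**

*(a) [15], [16] For a Gaussian measure and a function $F$ in its Sobolev space $W^{1,2}$, with values in a finite-dimensional Hilbert space,*
$$\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|\nabla F\|^2,\qquad \mathrm{Ent}(\|F\|^2)\le2\,\mathbb E\|\nabla F\|^2 .$$
*Here $\|\nabla F\|^2$ is the sum of the squared norms of the derivatives along an orthonormal Cameron–Martin basis.*

*(b) [17] Let $\mathbb M$ and $\mathbb M'$ be equivalent to Wiener measure on $[0,r]$. If $Y$ has drifts $h$ and $h'$ under these measures, in its own filtration, then*
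$$\mathrm{KL}(\mathbb M\|\mathbb M')=\tfrac12\,\mathbb E_{\mathbb M}\int_0^r(h_t-h_t')^2dt .$$

*(c) [18, Ch. 5] There is a universal $C_0$ such that the following holds. If $U$ is Haar distributed on $\mathrm U(k)$, and the real function $F$ has mean zero and is $a$-Lipschitz for $\|\cdot\|_F$, then $\mathbb Ee^{F(U)}\le e^{C_0a^2/k}$.*

*(d) [19] Let $b(s,x)$ and $\varsigma(s,x)$ be smooth and $2\pi$-periodic in $s$. Suppose that the solutions of $dx=b(\Omega t,x)\,dt+\varsigma(\Omega t,x)\,dW$ stay in a fixed compact set, and that the martingale problem for the $s$-averages of $b$ and $\varsigma\varsigma^{\mathsf T}$ is well posed. If $\Omega\to\infty$ and the initial points converge, the solutions converge in law in $C[0,T]$ to the solution of that problem. Consequently, for continuous $f$ that is $2\pi$-periodic in $s$, the integral $\int_0^Tf(\Omega t,x_t)\,dt$ converges in law to the integral of the $s$-average of $f$ along the limit.*

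## References

[1] I. Ramadan, N. H. Amini, and P. Mason, "Exact solution and projection filters for open quantum systems subject to imperfect measurements," arXiv:2311.15015, 2023.

[2] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time*. Springer, 2009.

[3] A. Sarlette, C. Elouard, and P. Rouchon, "Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems," arXiv:2503.08296, 2025.

[4] T. Grigoletto, C. Pellegrini, and F. Ticozzi, "Quantum model reduction for continuous-time quantum filters," arXiv:2501.13885, 2025.

[5] J. Emerson, "Finite realizations and effective memory in nonlinear quantum filtering," arXiv:2609.09663, 2026.

[6] R. van Handel and H. Mabuchi, "Quantum projection filter for a highly nonlinear model in cavity QED," *J. Opt. B*, vol. 7, 2005.

[7] Q. Gao, G. Zhang, and I. R. Petersen, "An exponential quantum projection filter for open quantum systems," *Automatica*, vol. 99, 2019.

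[8] P. Guilmin, P. Rouchon, and A. Tilloy, "Time-averaged continuous quantum measurement," arXiv:2505.20382, 2025.

[9] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. STOC*, 2018.

[10] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk, "Certified dimension reduction in nonlinear Bayesian inverse problems," *Math. Comp.*, vol. 91, 2022.

[11] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

[12] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[13] H. Doss, "Liens entre équations différentielles stochastiques et ordinaires," *Ann. Inst. H. Poincaré B*, vol. 13, 1977.

[14] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

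[15] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[16] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[17] C. Léonard, "Girsanov theory under a finite entropy condition," in *Séminaire de Probabilités XLIV*. Springer, 2012.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[19] R. Z. Khasminskii, "Principle of averaging for parabolic and elliptic differential equations and for Markov processes with small diffusion," *Theory Probab. Appl.*, vol. 8, 1963.
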